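\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newcommand\fl[1]{\left\lfloor #1\right\rfloor}
\newcommand\ce[1]{\left\lceil #1\right\rceil}
\allowdisplaybreaks

\title{Sharp bounds on the fleet size in vehicle routing problems with split deliveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case number of vehicles needed for an optimal solution of a split delivery routing problem with a given number of demand points, a given total demand, and capacitated depots with non-decreasing costs. This value never exceeds the bound of Eshragh, Esmaeilbeigi and Middleton, and it can be smaller by a factor approaching two. For each individual demand vector we determine the worst case up to an additive term linear in the number of depots. For Euclidean distances we show that the number of partly loaded vehicles at a depot is bounded in terms of the vehicle capacity $q$ and the dimension alone. In each fixed dimension at least two, the best such bound is $2^{\Theta(q)}$.
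\end{abstract}

\noindent\textbf{\textit{Keywords---}} Split delivery; Fleet size; Multiple depots; Dynamic programming; Euclidean routing

\section{Introduction}

Many formulations of vehicle routing problems need the fleet size as an input, and this number must be large enough to leave an optimal solution feasible. We study how large it has to be when $N$ demand points with total demand $\Delta$ are served from $n$ capacitated depots. Our setting is the following:
\begin{itemize}
\item \texttt{A1}: A vehicle brings its whole load to a single depot.
\item \texttt{A2}: All vehicles have the same capacity $q$.
\item \texttt{A3}: Route costs are monotone and subadditive, as they are under the triangle inequality.
\item \texttt{A4}: Demands and capacities are integers, and a demand may be split into integer parts.
\end{itemize}

Under Assumption \texttt{A3}, two vehicles of one depot whose loads fit together can be merged. For one depot, the known bounds include $\ce{2\Delta/q}$ \citep{labbe}, $2\ce{\Delta/q}$ \citep{abs11}, and the sum of $\ce{d_i/q}$ over the individual demands $d_i$ \citep{lee}. The closest earlier work is that of \citet{eem}. Their main theorem gives, in closed form, the largest number $V$ of vehicles such that no two at the same depot can be merged. We know of no later improvement. Their bound equals $\Delta/(\fl{q/2}+1)+\mathcal O(n)$, so for large $q$ it is about twice the obvious lower bound $\Delta/q$. They ask for stronger bounds, in particular for bounds that take the routing costs into account.

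We give three such bounds. Theorem~\ref{thm:main} determines the exact worst-case fleet size $F_N$ for given $N$, $\Delta$, $q$ and depot capacities. It satisfies
\[
F_N\le V\qquad\text{and}\qquad F_N<\frac{\Delta}{q}+n+\frac N2,
\]
and it reduces to $V$ when $N$ is large. It has a closed form whenever the spare depot capacity is at least $(n-1)(q-1)$, and a polynomial dynamic program computes it in all cases. The value is attained on tree metrics, where for several depots we allow depot costs. Without such costs the worst case is NP-hard even to approximate (Proposition~\ref{prop:hard}). Theorem~\ref{thm:demand} uses the whole demand vector. It gives a bound within $3n-2$ vehicles of the best bound that does not depend on the costs.

The third bound is independent of $N$. Theorem~\ref{thm:euclid} shows that in $\mathbb R^D$ every optimal solution uses at most
\[
\frac{\Delta}{q}+n\,q^3\,7^{3Dq}
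\]
vehicles. Thus the coefficient of $\Delta$ drops to the optimal value $1/q$ for all Euclidean instances, including those with unit demands. The additive term is too large for practical use, but Theorem~\ref{thm:lower} shows that it must be exponential in $q$, already in the plane. We also give an additive term that is polynomial in $q$ and logarithmic in the spread of the distances. Unlike $V$, our bounds rely on split deliveries, which is no restriction when all demands equal one.

The first two bounds use the cycle-cancelling argument that \citet{dt89,dt90} introduced for split deliveries; see \citet{glr} for several depots. We apply it to the empty space of the vehicles as well as to their loads, as one does with slack variables in a transportation problem. The second bound involves the bin covering problem of \citet{ajkl}.

Section~\ref{sec:not} fixes the model. Section~\ref{sec:single} treats the loads at one depot, and Section~\ref{sec:multi} derives $F_N$. Sections~\ref{sec:demand} and~\ref{sec:euclid} deal with individual demands and Euclidean distances, and Section~\ref{sec:concl} lists what remains open.

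\section{Notation}\label{sec:not}

Let $\mathbb Z_0$ be the set of non-negative integers, and put $a^+=\max(a,0)$. The demands are $d=(d_1,\dots,d_N)\in\mathbb Z_0^N$. We write $d(G)=\sum_{i\in G}d_i$, and $\Delta$ is the total demand. The depots have capacities $c_1\ge\dots\ge c_n\ge1$ with sum $C\ge\Delta\ge1$. Two constants occur throughout:
\[
h\coloneqq\fl{q/2}+1,\qquad g\coloneqq q-h.
\]
Note that $2(h-1)\le q<2h$ and $0\le g<q/2$.

A vehicle of depot $j$ that collects goods at the set $S$ of demand points costs $f_j(S)\ge0$. Assumption \texttt{A3} means that $f_j(S)\le f_j(S\cup S')\le f_j(S)+f_j(S')$. An example is the length of a shortest tour through $j$ and $S$ in a metric, plus a fixed charge. Depot $j$ receives $x_j\le c_j$ units at a cost $\gamma_j(x_j)$, where $\gamma_j$ is non-decreasing; this covers opening costs. A solution collects all demand with vehicles of positive load, and it is optimal if its total cost is minimum. A load or vehicle is \emph{partial} if the load is less than $q$, and \emph{full} otherwise.

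Let $\nu$ be the smallest number of vehicles in an optimal solution. For fixed capacities, let $F(d)$ be the maximum of $\nu$ over all costs, and let $F_N$ be the maximum of $F(d)$ over all $d\in\mathbb Z_0^N$ with sum $\Delta$.

The bound of \citet{eem} is
\[
V\coloneqq\max\Big\{\sum_{j}\pi(x_j):\ \sum_jx_j\le\Delta,\ x_j\in\{0,\dots,c_j\}\Big\},
\]
where $\pi(x)=\ce{x/q}$ for $x\le q$ and $\pi(x)=\ce{(x-q)/h}+1$ for $x>q$. Their Theorem~1 states that, for $\Delta\ge n$,
\begin{equation}\label{eq:V}
V=n-1+\pi(\min(\lambda_\ell,c_\ell))+\sum_{i<\ell}(\pi(c_i)-1).
\end{equation}
Here $\lambda_\ell=\Delta-n+1-\sum_{i<\ell}(\theta(c_i)-1)$, the number $\theta(c)$ is the least $x$ with $\pi(x)=\pi(c)$, and $\ell\le n$ is the largest index with $\lambda_\ell\ge1$. In particular, $V=n-1+\pi(\Delta-n+1)$ if $n\le\Delta\le c_1$.

\section{Single depot}\label{sec:single}

A list of loads from $\{1,\dots,q\}$ is \emph{admissible} if any two of its entries have sum greater than $q$. At most one entry of such a list is less than $h$. We first find the longest admissible list with a given total and a limited number of partial loads. For integers $m\ge1$ and $0\le t\le(m-2)^+$ define
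\[
L(m,t)\coloneqq1+(m-1)q-tg,\qquad b(t)\coloneqq\begin{cases}0&t=0\\ t+1&t>0,\end{cases}
\]
and put $L(0,0)=0$. For $m\ge1$ we have
\begin{equation}\label{eq:L}
L(m,t)\le x\iff m\le\ce{(x+tg)/q}.
\end{equation}
Since $L(m,m-2)=q+1+(m-2)h$, the value $\pi(x)$ is the largest $m$ with $L(m,(m-2)^+)\le x$.

\begin{lemma}\label{lem:low}
An admissible list of $m$ loads, $p$ of them partial, has total at least $L(m,(p-2)^+)$.
\end{lemma}
\begin{proof}
Let $m\ge1$. If $p\le1$, the total empty space is at most $q-1$. If $p\ge2$, the two smallest loads together leave at most $q-1$ units empty. Each other partial load is at least $h$ and leaves at most $g$ units empty.
\end{proof}

\begin{lemma}\label{lem:build}
If $x\ge L(m,t)$ is an integer, there is an admissible list with total $x$ that has at least $m$ loads, at most $b(t)+1$ of them partial.
\end{lemma}
\begin{proof}
For $t=0$ start with one load $1$ and $m-1$ loads $q$, or with the empty list if $m=0$. For $t>0$ start with one load $g+1$, then $t+1$ loads $h$, and $m-t-2$ loads $q$. These lists are admissible, have total $L(m,t)$, and have at most $b(t)+1$ partial loads. Add the remaining units one at a time, to a partial load if there is one and as a new load otherwise. This preserves admissibility and the limit on the number of partial loads.
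\end{proof}

\begin{proposition}\label{prop:single}
For $x,p\ge1$, the longest admissible list with total $x$ and at most $p$ partial loads has length
\[
\pi_p(x)\coloneqq\min\left\{\pi(x),\ \ce{\frac{x+(p-2)^+g}{q}}\right\}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:low} and \eqref{eq:L} give the upper bound. Conversely, let $m=\pi_p(x)$ and $t=\min\{(p-2)^+,(m-2)^+\}$. Then $L(m,t)\le x$ and $b(t)\le p-1$, so Lemma~\ref{lem:build} applies.
\end{proof}

We shall see that $F_N=\pi_N(\Delta)$ when $n=1$.

\section{Multiple depots}\label{sec:multi}

With a solution we associate a bipartite graph $H$. One side consists of the vehicles, and the other of the demand points and the depots. A vehicle is joined to each demand point where it collects a positive amount, and this amount is the weight of the edge. A partial vehicle is also joined to its depot, with its empty space as the weight. Let $p_j$ be the number of partial vehicles of depot $j$.

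\begin{lemma}\label{lem:forest}
Every instance has an optimal solution with $\nu$ vehicles in which the loads at each depot are admissible and $H$ is a forest. In this solution $\sum_j(p_j-1)^+\le N-1$.
\end{lemma}
\begin{proof}
Among the optimal solutions with $\nu$ vehicles take one for which $H$ has the fewest edges. The loads at each depot are admissible, because merging two vehicles does not increase the cost.

Suppose that $H$ has a cycle. Its length is even, so we can alternately raise and lower its weights by a common integer until one of them is zero. The total weight at every node is preserved. Hence all demands are still collected, the load and empty space of every vehicle still add up to $q$, and every $x_j$ is unchanged. No vehicle visits a new point, so the cost does not increase. Either a vehicle has become empty and can be discarded, or $H$ has lost an edge. Both cases contradict our choice.

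Let $n'$ depots have $p_j>0$. Without the other depots, $H$ is a forest with $N+\nu+n'$ nodes and at least $\nu+\sum_jp_j$ edges. Therefore $\sum_jp_j-n'\le N-1$.
\end{proof}

The next lemma is a converse. A \emph{plan} consists of a partition of the demand points into groups $G$ and of numbers $y_{Gj}\in\mathbb Z_0$ such that $\sum_jy_{Gj}=d(G)$, $\sum_Gy_{Gj}\le c_j$, and the pairs $Gj$ with $y_{Gj}>0$ form a forest. The \emph{residual} of $y>0$ is the number $r(y)\in\{1,\dots,q\}$ congruent to $y$ modulo $q$. A plan is \emph{reduced} if, for each depot $j$, the residuals of the positive numbers $y_{Gj}$ form an admissible list.

\begin{lemma}\label{lem:tree}
For every reduced plan there are a tree metric and depot costs for which every optimal solution uses exactly $M=\sum_{G,j}\ce{y_{Gj}/q}$ vehicles.
\end{lemma}
\begin{proof}
Extend the forest to a spanning tree of the complete bipartite graph between groups and depots. Give each edge length one, and place the demand points of $G$ at the node $G$. Put $\bar x_j=\sum_Gy_{Gj}$, and let $\gamma_j(x)$ be $0$ for $x\le\bar x_j$ and $2M+1$ otherwise. Direct trips along the plan cost $2M$. As $\sum_j\bar x_j=\Delta$, every optimal solution has $x_j=\bar x_j$ for all $j$.

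Let $e=Gj$ be an edge with $y_e>0$, and let $X$ be the component of the tree minus $e$ that contains $G$. The demand in $X$ exceeds the amount received by the depots in $X$ by $y_e$. So vehicles based outside $X$ collect at least $y_e$ units in $X$. There are at least $\ce{y_e/q}$ such vehicles, and each crosses $e$ twice. These crossings already cost $2M$ in total, so an optimal solution has no others. Hence no vehicle crosses an added edge, exactly $\ce{y_e/q}$ vehicles cross $e$, all of them are based outside $X$, and each collects at least $r(y_e)$ units in $X$.

Consider a vehicle of depot $j$. It cannot follow a path $j,G,j'$ with $j'\ne j$, since it is based on the side of $Gj'$ that contains $G$. It cannot cross two edges $Gj$ and $G'j$, since it would then carry at least $r(y_{Gj})+r(y_{G'j})>q$ units. So every vehicle crosses exactly one edge, and there are $M$ vehicles.
\end{proof}

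The depot costs serve only to keep $x_j$ at most $\bar x_j$. They are unnecessary for $n=1$, and in general they can be replaced by lowering the capacities to $\bar x_j$. So our lower bounds also apply to pure distance minimization with capacities at most $c_1,\dots,c_n$.

We now state the restricted multi-depot formulation (\texttt{RMF}):
\begin{align}
\max\quad&\textstyle\sum_{j}m_j\notag\\
\text{s.t.}\quad&L(m_j,t_j)\le c_j&&j=1,\dots,n\label{c1}\\
&\textstyle\sum_jL(m_j,t_j)\le\Delta\label{c2}\\
&\textstyle\sum_jb(t_j)\le N-1\label{c3}\\
&m_j,t_j\in\mathbb Z_0,\quad t_j\le(m_j-2)^+&&j=1,\dots,n.\notag
\end{align}
Without Constraint~\eqref{c3} it is best to take $t_j=(m_j-2)^+$, and the optimal value is $V$.

\begin{lemma}\label{lem:rmf}
The optimal value of the \texttt{RMF} is $F_N$.
\end{lemma}
\begin{proof}
In the solution of Lemma~\ref{lem:forest}, let depot $j$ have $m_j$ vehicles and put $t_j=(p_j-2)^+$. Lemma~\ref{lem:low} gives \eqref{c1} and \eqref{c2}, and $b(t_j)\le(p_j-1)^+$ gives \eqref{c3}. So $F_N$ is at most the optimal value.

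Conversely, take a feasible solution of the \texttt{RMF}. Choose integers $x_j$ with sum $\Delta$ and $L(m_j,t_j)\le x_j\le c_j$, and take the lists given by Lemma~\ref{lem:build}. From each list assign all full loads, and one partial load if there is one, to demand point $1$. Assign every remaining load to a demand point of its own. By \eqref{c3}, $N$ points suffice. This defines a demand vector and a plan whose groups are single points. The plan is reduced, because the residuals at a depot form a sublist of its list. Lemma~\ref{lem:tree} now gives $F_N\ge\sum_jm_j$.
\end{proof}

In particular $F_N=\Delta$ if $\Delta\le n$, as we can take $m_j=1$ at $\Delta$ depots. The next lemma is the analogue of Lemma~7 of \citet{eem}.

\begin{lemma}\label{lem:pos}
If $\Delta\ge n$, then the \texttt{RMF}, with or without \eqref{c3}, has an optimal solution with all $m_j\ge1$.
\end{lemma}
\begin{proof}
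Suppose that $m_l=0$ in an optimal solution. Then \eqref{c2} is an equality, since otherwise we could set $m_l=1$. As $\Delta\ge n$, some $m_j$ is at least $2$. Replace $(m_j,t_j)$ by $(m_j-1,(t_j-1)^+)$. This lowers $L(m_j,t_j)$ by at least $h\ge1$ and does not raise $b(t_j)$. Now set $m_l=1$, and repeat if necessary.
\end{proof}

Put $T_j=(\pi(c_j)-2)^+$ and $|t|=\sum_jt_j$. Let $\mathcal T$ be the set of integer vectors $t$ that satisfy \eqref{c3} and $0\le t_j\le T_j$ for all $j$. Define
\begin{gather*}
A(t)\coloneqq\sum_{j=1}^n\ce{\frac{c_j+gt_j}{q}},\qquad B(s)\coloneqq n+\fl{\frac{\Delta-n+gs}{q}},\\
\tau\coloneqq\max_{0\le k\le\min(n,N-1)}\min\{N-1-k,\ T_1+\dots+T_k\}.
\end{gather*}

\begin{theorem}\label{thm:main}
For $\Delta\ge n$,
\begin{equation}\label{eq:main}
F_N=\min\Big\{V,\ \max_{t\in\mathcal T}\min\{A(t),B(|t|)\}\Big\}.
\end{equation}
Moreover, with $U\coloneqq\min\{V,B(\tau)\}$, the following hold.
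\begin{itemize}
\item[(a)] $U-(n-1)\le F_N\le U<\Delta/q+n+N/2$.
\item[(b)] If $C-\Delta\ge(n-1)(q-1)$, then $F_N=U$.
\item[(c)] If $V\le N+n-1$, then $F_N=V$.
\item[(d)] If $c_1\ge\Delta$, then $F_N=n-1+\pi_N(\Delta-n+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rmf} and~\ref{lem:pos} we may consider the \texttt{RMF} with all $m_j\ge1$. Then Constraints \eqref{c1} and \eqref{c2} read
\begin{equation}\label{eq:two}
m_j\le\ce{(c_j+gt_j)/q}\quad(j=1,\dots,n),\qquad\sum_jm_j\le B(|t|),
\end{equation}
and $t_j\le(m_j-2)^+$ reads $m_j\ge1+b(t_j)$. For a given $t_j$, these two bounds on $m_j$ are compatible exactly when $L(1+b(t_j),t_j)\le c_j$, that is, when $t_j\le T_j$.

Let $m$ be the right-hand side of \eqref{eq:main}; taking $t=0$ shows that $m\ge n$. A feasible solution has $t\in\mathcal T$, and its value is at most each of $V$, $A(t)$ and $B(|t|)$. Hence $F_N\le m$. For the reverse inequality we distinguish two cases.

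\noindent\textbf{Case 1: $m\ge N+n-1$.} Let $t$ attain the maximum in \eqref{eq:main}. Then
\[
\sum_j(1+b(t_j))\le n+N-1\le m\le A(t).
\]
So there are integers $m_j$ with sum $m$ and $1+b(t_j)\le m_j\le\ce{(c_j+gt_j)/q}$. As $m\le B(|t|)$, they satisfy \eqref{eq:two}.

\noindent\textbf{Case 2: $m\le N+n-1$.} We use only that $n\le m\le V$. Take an optimal solution $(m'_j,t'_j)$ of the \texttt{RMF} without \eqref{c3}, with all $m_j'\ge1$. Choose integers $1\le m_j\le m'_j$ with sum $m$, and put $t_j=(m_j-2)^+$. Then $L(m_j,t_j)\le L(m'_j,t'_j)$, which gives \eqref{c1} and \eqref{c2}. Also $\sum_jb(t_j)\le\sum_j(m_j-1)\le N-1$.

This proves \eqref{eq:main}. The argument of Case~2, applied with $V$ in place of $m$, proves (c).

A vector $t\in\mathcal T$ with $k$ non-zero entries has $|t|\le N-1-k$ and $|t|\le T_1+\dots+T_k$. The smaller of these two numbers is attained by a vector of $\mathcal T$ supported on the first $k$ depots. Thus $\tau=\max_{t\in\mathcal T}|t|$, and $F_N\le U$. The strict inequality in (a) follows from $\tau<N$ and $g<q/2$. For $t\in\mathcal T$ with $|t|=\tau$ we have
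\[
A(t)\ge\fl{\frac{C+g\tau+q-1}{q}},\qquad B(\tau)=\fl{\frac{\Delta+g\tau+n(q-1)}{q}}.
\]
So $A(t)\ge B(\tau)-(n-1)$ always, and $A(t)\ge B(\tau)$ under the hypothesis of (b). This proves (a) and (b).

Finally let $c_1\ge\Delta$. Then $V=n-1+\pi(\Delta-n+1)$ and $\tau\le(N-2)^+$, so $U\le n-1+\pi_N(\Delta-n+1)$. To attain this value, give depot $1$ the pair $(m,t)$ from the proof of Proposition~\ref{prop:single} with $x=\Delta-n+1$ and $p=N$. Give each other depot the pair $(1,0)$.
\end{proof}

Like $V$, the bound $U$ takes $\mathcal O(n\log n)$ operations to compute. When none of (b)--(d) applies, we evaluate \eqref{eq:main} by dynamic programming. Let $W_j(s,k)$ be the maximum of $\sum_{i\le j}\ce{(c_i+gt_i)/q}$ over integers $0\le t_i\le T_i$ with sum $s$ of which exactly $k$ are non-zero, or $-\infty$ if there are none. Starting from $W_0(0,0)=0$,
\begin{equation}\label{eq:dp}
W_j(s,k)=\max_{0\le t\le\min(s,T_j)}\Big\{\ce{(c_j+gt)/q}+W_{j-1}\big(s-t,\,k-\min(t,1)\big)\Big\}.
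\end{equation}
The maximum in \eqref{eq:main} is the maximum of $\min\{W_n(s,k),B(s)\}$ over $s+k\le N-1$. This takes $\mathcal O(n^2N^2)$ operations, whatever the values of $\Delta$ and $q$.

Table~\ref{tab} collects the cases. As an example, take $q=100$, $N=50$, $\Delta=20000$ and five depots of capacity $5000$. Equation~\eqref{eq:V} gives $V=393$, whereas $\tau=48$ and $F_N=228$. In general, since $\pi(x)=x/h+\mathcal O(1)$, the ratio $V/F_N$ tends to $q/h$ as $\Delta\to\infty$ with $N$, $n$ and $q$ fixed. This limit exceeds $1$ for every $q\ge3$ and tends to $2$ with $q$.

\begin{table}[h]
\centering
\caption{The exact worst-case fleet size}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Case & $F_N$\\
\midrule
$\Delta\le n$ & $\Delta$\\
$n\le\Delta$ and $V\le N+n-1$ & $V$\\
$n\le\Delta\le c_1$ & $n-1+\pi_N(\Delta-n+1)$\\
$n\le\Delta\le C-(n-1)(q-1)$ & $\min\{V,\ n+\fl{(\Delta-n+g\tau)/q}\}$\\
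otherwise & Equations \eqref{eq:main} and \eqref{eq:dp}\\
\bottomrule
\end{tabular}
\end{table}

If depot costs are excluded and the capacities cannot be lowered, then $F_N$ is still a valid bound. An efficient exact formula for that class is not to be expected.

\begin{proposition}\label{prop:hard}
Given $\Delta$, $q$ and $c_1,\dots,c_n$, it is NP-hard to approximate within any constant factor the maximum of $\nu$ over metric instances with $N=1$ and no depot costs.
\end{proposition}
\begin{proof}
Let $q=C$. The cost of a vehicle does not depend on its load. So an optimal solution with $\nu$ vehicles uses one vehicle at each depot of a \emph{minimal cover}, that is, an inclusion-minimal set of depots with total capacity at least $\Delta$. Conversely, any minimal cover is forced by a star in which its depots are at distance $1$ from the demand point and the others are at distance $n+1$. The maximum of $\nu$ is therefore the largest size of a minimal cover.

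Take a subset sum instance with positive integers $a_1,\dots,a_k$ and target $1\le a<\sum_ia_i$. Create $k$ large depots with capacities $Ka_i$ and $K-1$ depots with capacity $1$, and put $\Delta=Ka+K-1$. If some subset has sum $a$, there is a minimal cover of size at least $K$. Otherwise the large depots of any cover have total capacity at least $K(a+1)>\Delta$, so every minimal cover has size at most $k$. Choose $K$ to be a large constant multiple of $k$.
\end{proof}

\section{Individual demands}\label{sec:demand}

We now fix the demand vector. Let $\rho_i\in\{0,\dots,q-1\}$ be the remainder of $d_i$ modulo $q$. Let $\sigma$ be the largest number of disjoint sets $S$ of demand points with $\rho(S)\coloneqq\sum_{i\in S}\rho_i\ge h$. This is the optimal value of a bin covering instance. Define
\[
\kappa\coloneqq\sum_i\fl{d_i/q}+\sigma,\qquad\psi(y)\coloneqq\fl{(y+g)/q}.
\]
Thus $\psi$ counts the full loads in $y$, plus one if the remainder is at least $h$.

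\begin{lemma}\label{lem:kappa}
The maximum of $\sum_G\psi(d(G))$ over all partitions of the demand points into groups is $\kappa$.
\end{lemma}
\begin{proof}
We have $\psi(d(G))=\sum_{i\in G}\fl{d_i/q}+\psi(\rho(G))$, and $\psi(\rho(G))\ge1$ if $\rho(G)\ge h$. So the maximum is at least $\kappa$. Conversely, if $\psi(\rho(G))=k\ge1$, then $\rho(G)\ge(k-1)q+h$. An inclusion-minimal set $S$ with $\rho(S)\ge h$ is a single point or has $\rho(S)\le2(h-1)$. In both cases $\rho(S)\le q$. Hence we can remove $k$ such sets from $G$, one after another.
\end{proof}

\begin{theorem}\label{thm:demand}
For every demand vector and all capacities with $C\ge\Delta$,
\[
\kappa-n+1\le F(d)\le\kappa+2n-1.
\]
\end{theorem}
\begin{proof}
Take the solution of Lemma~\ref{lem:forest} and delete the depots from $H$. The components partition the demand points into groups. Let the component of $G$ contain $k_G$ partial vehicles. Contracting the components in $H$ gives a forest on the groups and depots in which $G$ has degree $k_G$. Hence $\sum_G(k_G-1)^+\le n-1$. If the component of $G$ has $a_G$ vehicles with load at least $h$, then $d(G)\ge a_Gq-k_Gg$, and so
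\[
a_G\le\fl{(d(G)+k_Gg)/q}\le\psi(d(G))+(k_G-1)^+.
\]
Each depot has at most one load below $h$. By Lemma~\ref{lem:kappa}, $\nu\le\kappa+(n-1)+n$.

For the lower bound take a partition that attains $\kappa$, and integers $0\le x_j\le c_j$ with sum $\Delta$. Divide $[0,\Delta]$ into consecutive intervals of lengths $d(G)$, and also into consecutive intervals of lengths $x_j$. Let $y_{Gj}$ be the length of the overlap of the two corresponding intervals. This is a plan. Its positive entries arise from the numbers $d(G)$ by at most $n-1$ cuts, and $\psi(y)+\psi(y')\ge\psi(y+y')-1$. Therefore $\sum\psi(y_{Gj})\ge\kappa-n+1$.

Suppose that two positive entries $y=y_{Gj}$ and $y'=y_{G'j}$ have $r(y)+r(y')\le q$. Merge $G$ and $G'$. They have no other common depot, and the result is again a plan. At most one of the two residuals is at least $h$, so $\psi(y+y')\ge\psi(y)+\psi(y')$. Repeating this step yields a reduced plan with $\sum\ce{y_{Gj}/q}\ge\sum\psi(y_{Gj})\ge\kappa-n+1$. Lemma~\ref{lem:tree} completes the proof.
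\end{proof}

Since $h\sigma\le\sum_i\min(h,\rho_i)$, we obtain the closed-form bound
\[
\nu\le\sum_i\fl{\frac{d_i}{q}}+\fl{\frac1h\sum_i\min(h,\rho_i)}+2n-1.
\]
For every fixed $\varepsilon>0$, the algorithm of \citet{jso} covers at least $(1-\varepsilon)\sigma-\mathcal O_\varepsilon(1)$ bins in polynomial time, and so it also yields an upper bound on $\sigma$. Hence a valid bound on $\nu$ that is at most $(1+\varepsilon)F(d)+\mathcal O_\varepsilon(n)$ can be computed in polynomial time.

\section{Euclidean distances}\label{sec:euclid}

In this section the points lie in $\mathbb R^D$, no demand point coincides with a depot, and a route costs its length plus a fixed charge, which may be zero. We assume $q\ge2$, since otherwise all vehicles are full.

Fix an optimal solution and a depot, which we take as the origin. In Lemmas~\ref{lem:geo}--\ref{lem:count}, a \emph{route} is the route of a partial vehicle of this depot. We write it as the sequence $u_1,\dots,u_k$ of the positions of the units it collects, in the order of travel and with repetitions, so that $k\le q-1$. Every route has room for one more unit, and moving units between routes does not affect the depot capacities or costs. For $u\ne0$ put $\hat u=u/|u|$.

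\begin{lemma}\label{lem:geo}
Let $u\neq0$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If a route has a point within distance $\delta$ of $u$, then $u$ can be inserted with extra length at most $2\delta$.
\item[(b)] Let a route have an edge $vw$ with $|v|\le|u|/2$ and $|w|\ge2|u|$. Suppose that $|\hat w-\hat u|\le3\varepsilon$, and that $v=0$ or $|\hat v-\hat u|\le3\varepsilon$. Then $u$ can be inserted with extra length at most $14\varepsilon^2|u|$.
\item[(c)] Let $z$ have the largest norm among the first $\ell$ points of a route $u_1,\dots,u_k$. Deleting these points saves at least $2|z|$ if $\ell=k$, and at least $|z|\,|\hat z-\hat u_{\ell+1}|^2/2$ if $\ell<k$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality. For (b) we use the identity $|u-v|^2=(|u|-|v|)^2+|u||v||\hat u-\hat v|^2$ and the inequality $\sqrt{\alpha^2+\beta}\le\alpha+\beta/(2\alpha)$. They give
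\[
|u-v|\le|u|-|v|+\tfrac92\varepsilon^2|u|,\qquad|w-u|\le|w|-|u|+9\varepsilon^2|u|.
\]
Add these and subtract $|w-v|\ge|w|-|v|$. In (c) the case $\ell=k$ is clear. For $\ell<k$ the saving is at least
\[
|z|+|u_{\ell+1}-z|-|u_{\ell+1}|\ge|z|-\langle z,\hat u_{\ell+1}\rangle=|z|\,|\hat z-\hat u_{\ell+1}|^2/2.\qedhere
\]
\end{proof}

Put $\varepsilon_i=7^{i-q}$. An index $i\le k$ of a route $u_1,\dots,u_k$ is \emph{straight} if $|\hat u_l-\hat u_1|\le\varepsilon_l$ for all $l\le i$. It is \emph{movable} if there are at least $q-1$ other routes into each of which $u_i$ can be inserted with extra length at most $14\varepsilon_i^2|u_i|$.

\begin{lemma}\label{lem:stuck}
Every route has a straight index that is not movable.
\end{lemma}
\begin{proof}
The index $1$ is straight. Let $\ell$ be the largest straight index, and suppose that $1,\dots,\ell$ are all movable. Since $\ell\le q-1$, we can move $u_1,\dots,u_\ell$ to distinct other routes. With $z$ as in Lemma~\ref{lem:geo}(c), this adds length at most
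\[
14|z|\sum_{i\le\ell}\varepsilon_i^2<15\varepsilon_\ell^2|z|.
\]
If $\ell=k$, the deletion saves at least $2|z|$, which is more because $\varepsilon_\ell\le1/7$. If $\ell<k$, then $|\hat u_{\ell+1}-\hat u_1|>7\varepsilon_\ell$ and $|\hat z-\hat u_1|\le\varepsilon_\ell$, so the deletion saves more than $18\varepsilon_\ell^2|z|$. Both cases contradict optimality.
\end{proof}

By the usual volume argument, a ball of radius $R$ can be partitioned into at most $(1+4R/\delta)^D$ sets of diameter at most $\delta$. For an integer $s$, we call $\{u:2^s\le|u|<2^{s+1}\}$ the \emph{shell} $s$.

\begin{lemma}\label{lem:count}
For each $i\le q-1$, at most $3q^3(10/\varepsilon_i^3)^D$ routes have $i$ as a straight index that is not movable.
\end{lemma}
\begin{proof}
Write $\varepsilon=\varepsilon_i\le1/7$. Partition the unit sphere into at most $(5/\varepsilon)^D$ sets of diameter at most $\varepsilon$. Let $\mathcal R$ consist of those routes in question for which $\hat u_1$ lies in one given set. It suffices to show that $|\mathcal R|\le3q^3(2/\varepsilon^2)^D$, and we may assume that $|\mathcal R|\ge q$.

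Shell $s$ can be partitioned into at most $(2/\varepsilon^2)^D$ sets of diameter at most $7\varepsilon^22^s$. If one of these sets contained the $i$th points of $q$ routes of $\mathcal R$, then $i$ would be movable for them by Lemma~\ref{lem:geo}(a). So each shell contains the $i$th points of at most $q(2/\varepsilon^2)^D$ routes of $\mathcal R$.

Let $\mathcal R_0$ consist of $q-1$ routes of $\mathcal R$ whose $i$th points have the largest norms. Mark every shell that contains one of the first $i$ points of a route of $\mathcal R_0$, together with its two neighbouring shells. At most $3q^2$ shells are marked. It remains to show that every route of $\mathcal R$ has its $i$th point in a marked shell.

Suppose that some route of $\mathcal R$ has its $i$th point $u$ in an unmarked shell. This route is not in $\mathcal R_0$. Consider any route of $\mathcal R_0$. Each of its first $i$ points has norm at most $|u|/2$ or at least $2|u|$. Its $i$th point has norm at least $|u|$, and hence at least $2|u|$. Let $w$ be its first point of norm at least $2|u|$, and let $v$ be the preceding point, possibly the origin. The index $i$ is straight for both routes, and their initial directions differ by at most $\varepsilon$. So the edge $vw$ satisfies the hypotheses of Lemma~\ref{lem:geo}(b). This holds for all $q-1$ routes of $\mathcal R_0$. Hence $i$ is movable for the route of $u$, a contradiction.
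\end{proof}

Let $\Phi$ be the ratio of the largest to the smallest distance between a demand point and a depot.

\begin{theorem}\label{thm:euclid}
In every optimal solution of an instance in $\mathbb R^D$, each depot has at most
\[
E\coloneqq\min\big\{q^3\,7^{3Dq},\ \ q(9q)^D(1+\log_2\Phi)\big\}
\]
partial vehicles. Consequently the solution uses at most $\Delta/q+nE$ vehicles.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:stuck} and~\ref{lem:count}, the number of partial vehicles of a depot is at most
\[
3q^3\,10^D\sum_{i=1}^{q-1}7^{3D(q-i)}\le6q^3\,10^D\,7^{3D(q-1)}\le q^3\,7^{3Dq}.
\]
For the second bound, rescale so that the nearest demand point has norm $1$. The demand points then lie in at most $1+\log_2\Phi$ shells. Partition shell $s$ into at most $(9q)^D$ sets of diameter at most $2^s/q$, and call a set crowded if at least $q$ routes have a point in it. Suppose that all points of some route lie in crowded sets, and let $z$ be its farthest point. By Lemma~\ref{lem:geo}(a) we can move its units to distinct other routes with extra length at most $2(q-1)|z|/q$. This is less than the saving of at least $2|z|$, a contradiction. So every route has a point in a set that is not crowded, and each such set accounts for fewer than $q$ routes.

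Finally, there are at most $\Delta/q$ full vehicles.
\end{proof}

The exponential dependence on $q$ in the first bound cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $s$ and $K$ be integers with $1\le s\le g$ and $1\le K\le\ce{(3/2)^s/4}$. There is an instance in the plane, with one uncapacitated depot and no fixed charge, whose unique optimal solution uses $K$ vehicles, each with load $h+s$.
\end{theorem}
\begin{proof}
Here we regard a solution as a collection of routes, each an ordered list of distinct demand points with positive amounts, taken up to reversal. The depot is the origin, and all demand points will have polar angles in $[0,\pi)$. So no segment between two demand points meets the origin. Each route has two \emph{ends}, namely its two edges at the origin, and the angle of an end is that of its demand point. We add the demand points one at a time, keeping the optimal solution unique.

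\noindent\textbf{Adding a point.} Suppose that the current instance has a unique optimal solution. Add a point with demand at most $q$, angle $\alpha$ and small norm $\delta$. The optimal cost rises by at most $2\delta$. Deleting the new point from a solution gives a solution of the old instance that is not longer, and the old instance has finitely many solutions. So for small $\delta$ every new optimal solution arises from the old one by inserting the point into some routes and adding some direct trips. A direct trip costs $2\delta$. An insertion at an end of angle $\alpha'$ costs $(1-\cos(\alpha-\alpha'))\delta+\mathcal O(\delta^2)$. Any other insertion has a cost bounded away from zero. Hence, if exactly one feasible choice minimizes the total coefficient of $\delta$, it gives the unique optimal solution for all sufficiently small $\delta$. We always take $\delta$ this small.

\noindent\textbf{Opening a route.} Suppose that all existing routes have load $h+s$ and that all their ends have angles greater than $\pi/2$. Add a point with angle $0$ and demand $h-s$. This demand exceeds the empty space $g-s$ of every route. So each choice other than a single direct trip needs at least two insertions or trips, and each of these has coefficient greater than $1$. The single direct trip, with coefficient $2$, is therefore chosen. Both ends of the new route have angle $0$.

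\noindent\textbf{Turning an end.} Let $\beta$ be the smallest angle of an end that has already been turned, with $\beta=\pi$ at the start. To turn an end of the new route, add $s$ points of unit demand, at the angles $\beta(1-(2/3)^l)$ for $l=1,\dots,s$ in this order. Each point joins the end nearest to it in angle, provided that its route has room. The $l$th point is half as far in angle from the previous one, or from $0$ if $l=1$, as it is from $\beta$. For $l\ge2$ it is also nearer to the previous point than to $0$. So all $s$ points join the same end of the new route. The only tie occurs when that route has a single point, and then both choices give the same route up to reversal. Afterwards $\beta$ has been multiplied by $1-\eta$, where $\eta=(2/3)^s$. We turn both ends in this way. The load of the route grows to $h-s+2s=h+s\le q$, so there is always room.

After $k\le K-1$ routes have been completed, all ends have angle at least
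\[
\pi(1-\eta)^{2k}\ge\pi(1-2k\eta)>\pi/2,
\]
because $k<1/(4\eta)$. Hence the construction can be carried out $K$ times.
\end{proof}

In these instances $\nu-\Delta/q=K(g-s)/q$. For $q\ge5$, the choice $s=\fl{g/2}$ with the largest $K$ makes this at least $(3/2)^{\fl{g/2}}/24$. Together with Theorem~\ref{thm:euclid}, this shows that for each fixed $D\ge2$ the supremum of $\nu-\Delta/q$ over single-depot instances in $\mathbb R^D$ is $2^{\Theta(q)}$. The choice $s=o(q)$ shows that $\nu=(2-o(1))\Delta/q$ remains possible in the plane for fleets of any size $2^{o(q)}$.

\section{Conclusion}\label{sec:concl}

Merging pairs of vehicles gives a bound of about $2\Delta/q$. We have shown that the coefficient of $\Delta$ falls to $1/q$ once the number of demand points is fixed or the distances are Euclidean. In the first setting we found the worst-case fleet size exactly, and for a given demand vector we found it up to $\mathcal O(n)$. In the second setting we found the order of the logarithm of the additive term.

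Several questions remain. The bases of the exponentials in Theorems~\ref{thm:euclid} and~\ref{thm:lower} are far apart, and we do not know the right power of $q$ when $\Phi$ is bounded. It would also be useful to have a counterpart of Theorem~\ref{thm:main} for fleets with several vehicle capacities, and one of Theorem~\ref{thm:demand} for demands that cannot be split.

\end{document}
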